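# Sharp Power Limits for Multiple Testing of Linear Forms in Noisy Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Test statistics for linear forms of a low-rank matrix are correlated, which is usually treated as an obstacle to false discovery rate (FDR) control. We ask how much power the correlation can supply. For sparse signals at random locations, the answer is governed by the conditional variance of each statistic given all the others. We prove upper and lower bounds on the optimal power for an arbitrary family of linear forms. When the smallest eigenvalue of the correlation matrix is not too small, the bounds match, including the shape of the transition. They are attained by an adaptive procedure based on clipping, ridge whitening and peak selection. When hypotheses far outnumber degrees of freedom, a convex program identifies signals much smaller than their own standard errors. It works whenever the proportion of non-nulls stays below one half, and this constant is sharp.

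## 1 Introduction

### 1.1 Matrix completion and multiple testing

A recommender system sees a small fraction of the possible ratings and must make many decisions from them. In the standard model, a preference matrix $M\in\mathbb R^{d_1\times d_2}$ of rank $r$, with $d_1\ge d_2$, is observed through $n$ independent pairs
$$Y_\ell=\langle M,X_\ell\rangle+\xi_\ell .$$
Here $X_\ell$ is uniform on $\{e_ie_j^\top\}$. The noise is independent of $X_\ell$ and centered, with variance $\sigma^2$ and sub-Gaussian norm $O(\sigma)$.

Ma, Du, Xia and Yuan (2023), henceforth MDXY, cast these decisions as tests of
$$H_{0j}:\ \langle M,T_j\rangle=\theta_j,\qquad j=1,\dots,q.$$
They construct asymptotically normal statistics and compute their correlation matrix $R$. Under weak dependence they control the FDR by data splitting. Under strong dependence they first whiten the statistics, which requires $q\le r(d_1+d_2-r)$.

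We ask how much power whitening, or any other method, can extract from this dependence. A true null gives the exact value of a linear form, so it is a noiseless observation of $M$. If most nulls are true, the hypotheses themselves carry information that may exceed that in the ratings. The difficulty is that we do not know which nulls are true.

### 1.2 Overview of our results

Suppose each hypothesis is false independently with probability $\pi\to0$, and that hypothesis $j$, if false, is off by $\delta_j$ standard errors. If $\lambda_{\min}(R)$ is not too small, the best power attainable with vanishing FDR is
$$\frac1q\sum_{j=1}^q\Phi\left(\frac{|\delta_j|}{\sqrt{\gamma_j}}-\sqrt{2\log(1/\pi)}\right)+o(1),\qquad \gamma_j=\frac1{(R^{-1})_{jj}}. \tag{1}$$
Dependence therefore multiplies the sample size available to hypothesis $j$ by exactly $1/\gamma_j$. Not knowing which other nulls are true costs nothing asymptotically.

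We assume no sparsity, decay or factor structure for $R$ or $R^{-1}$, and no bound on $\|R\|$. The effects may have arbitrary signs and sizes. For singular $R$ we prove bounds of the same form with a ridge term.

If $\operatorname{rank}(R)\ll q$, almost all conditional variances vanish. This is the case in all three examples that MDXY present as weakly dependent. There we show that effects of $o(1)$ standard errors can be identified.

For comparison, the power guarantees of MDXY require about $\log d_1$ standard errors under weak dependence (their Theorem 5). After whitening they require about $\sqrt{q_1}\log d_1$, where $q_1$ is the number of non-nulls (their Theorem 6). Those theorems allow a fixed set of non-nulls, whereas ours use random locations, as their simulations do.

### 1.3 Related work

Inference for a single entry or linear form is due to Chen et al. (2019) and Xia and Yuan (2021). Our individual statistics are a linearized version of theirs. The whitening step of MDXY comes from Du et al. (2023). Lei (2026) and Zhang (2026) study how dependence affects the validity of standard FDR procedures, while our subject is optimal power.

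For independent statistics, Arias-Castro and Chen (2017) located the boundary for thresholding rules. Abraham, Castillo and Roquain (2024) found the exact transition over all procedures, even for fixed supports. Formula (1) with $R=I$ is their curve.

Under dependence, conditional residuals were used for multiple testing by Cohen, Sackrowitz and Xu (2009), and for global detection by Hall and Jin (2010). Ji and Jin (2012) and Jin, Zhang and Zhang (2014) obtained optimal Hamming error rates, up to logarithmic factors, when $R^{-1}$ is sparse. We borrow their observation that rare signals are isolated in the graph of strong dependence. Ghosh and Chakrabarti (2026) prove asymptotic Bayes optimality under one-factor dependence. To our knowledge, the exact boundary was not known for unstructured $R$, even for exactly Gaussian statistics.

Testing local maxima is familiar from Schwartzman, Gavrilov and Adler (2011). Removing common noise by $\ell_1$ regression appears in Fan, Han and Gu (2012), and is related to decoding by linear programming (Candès and Tao, 2005). When the $T_j$ are entries, the array $\theta$ is low rank plus sparse. Robust principal component analysis (Candès et al., 2011) can then recover $M$ from $\theta$ alone if $\pi$ is below a small constant. Our Theorem 3 covers arbitrary linear forms and every $\pi<1/2$.

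### 1.4 Outline of the paper

Section 2 introduces the statistics and the signal model. Section 3 treats sparse signals, Section 4 treats redundant families, and Section 5 concludes. Proofs are in the Supplement.

Limits are taken as $d_1\to\infty$, and all other quantities may vary with $d_1$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\max}$ and $\|\cdot\|_{\ell_1}$ for entrywise norms, and $\odot$ for the entrywise product. The constant $C$ may change from line to line.

## 2 Individual Statistics and Their Dependence

Let $M=U\Lambda V^\top$ have smallest nonzero singular value $\lambda_r$. We assume that $M$ is $\mu$-incoherent: the rows of $U$ and $V$ have squared norms at most $\mu r/d_1$ and $\mu r/d_2$. The projection on the tangent space at $M$ is
$$\mathcal P_M(T)=T-(I-UU^\top)T(I-VV^\top).$$
Assume $s_j=\|\mathcal P_M(T_j)\|_{\rm F}>0$, and put
$$\tau=\sigma\sqrt{\frac{d_1d_2}{n}},\qquad a_j=\frac{\mathcal P_M(T_j)}{s_j},\qquad \chi=\max_j\sqrt{\frac{\mu r}{d_2}}\,\frac{\|T_j\|_{\ell_1}}{s_j}.$$
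The standard error for $T_j$ is $\tau s_j$. If $A$ has rows $\operatorname{vec}(a_j)^\top$, then $R=AA^\top$. The number $\chi$ combines the sparsity and alignment parameters of MDXY. Incoherence implies $\chi\ge2^{-1/2}$.

**Signal model.** We assume
$$\langle M,T_j\rangle-\theta_j=\tau s_j(B_j\delta_j+z_j),\qquad \|z\|\le\zeta\sqrt q. \tag{2}$$
The labels $B_j$ are i.i.d. Bernoulli$(\pi)$ and independent of the data. The vectors $\delta$ and $z$ are deterministic. Hypothesis $j$ is non-null if $B_j=1$. The case $\zeta=0$ gives exact nulls, and $\zeta>0$ allows nulls that hold only up to a negligible error.

FDP denotes the fraction of rejections that are null, and POWER the fraction of non-nulls rejected, with $0/0=0$.

**Statistics.** We start from a pilot estimate.

> **(A1)** The rank-$r$ matrix $\widehat M^{\sf init}$ and the number $\widehat\sigma$ are independent of the $n$ observations and of $B$. For some $\varrho\ge\sqrt{\mu rd_1\log d_1/n}$, with probability tending to one,
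> $$\|\widehat M^{\sf init}-M\|_{\max}\le\varrho\sigma,\qquad |\widehat\sigma/\sigma-1|\le\varrho .$$

Define $\widehat{\mathcal P},\widehat s_j,\widehat a_j,\widehat R,\widehat\tau$ by substituting the pilot for $(M,\sigma)$, and set
$$\widehat M=\widehat M^{\sf init}+\frac{d_1d_2}{n}\sum_{\ell=1}^n\big(Y_\ell-\langle\widehat M^{\sf init},X_\ell\rangle\big)\widehat{\mathcal P}(X_\ell),\qquad W_j=\frac{\langle\widehat M,T_j\rangle-\theta_j}{\widehat\tau\,\widehat s_j}.$$
The bias of $W_j$ is controlled by
$$h=\chi\varrho^2\sigma\sqrt{\mu rnd_2}\,/\lambda_r .$$

To interpret these quantities, suppose that $\mu$, $r$, $d_1/d_2$ and the condition number are bounded, and that $q$ is polynomial in $d_1$. Gradient descent on $n/\log d_1$ additional observations gives $\varrho$ of order $\sqrt{d_1/n}$ up to logarithms; see Xia and Yuan (2021, Section 5) and MDXY (Section 2). Then $h$ is of order $\chi\tau\sqrt{d_1}/\lambda_r$ up to logarithms. This is the signal-to-noise term in the normal approximation rate $h_n$ of MDXY.

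**Conditional variances.** For $\epsilon>0$, let
$$\gamma_j(\epsilon)=1/\big[(R+\epsilon I)^{-1}\big]_{jj}.$$
As $\epsilon\downarrow0$, this decreases to $\gamma_j(0)$, the squared distance from $a_j$ to the span of the other $a_i$. Write
$$L=\log(1/\pi),\qquad t_*=\sqrt{2L},\qquad \Pi(\epsilon)=\frac1q\sum_{j=1}^q\Phi\left(\frac{|\delta_j|}{\sqrt{\gamma_j(\epsilon)}}-t_*\right).$$

## 3 Multiple Tests with Sparse Signals

Throughout this section we assume

> **(A2)** $\pi\to0$, $\ q\pi\to\infty$, $\ \varrho L^2\to0$, and $h+\zeta=O(\pi^{3/5})$.

In the setting just described, $n$ need only exceed $d_1$ by logarithmic factors. The corresponding condition in Theorem 5 of MDXY entails $h_n=o(\pi)$.

### 3.1 Whitening and Peak Selection

Multiplying $W$ by $R^{-1}$ raises three difficulties, and Algorithm 1 has one device for each. The inverse may not exist, so we add a ridge. A very large effect can contaminate every coordinate, so we clip first. A moderate effect still leaks into a few coordinates, so we reject only at local maxima.

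> **Algorithm 1 (Whitening and peak selection).** The inputs are $W$, $\widehat R$ and an integer $k_0$. For integers $k=k_0,k_0+1,\dots$ up to $2\log q$:
>
> 1. Set $t=\sqrt{2k}$, $\ \epsilon_k=(\log k)^2/k$ and $\Omega=(\widehat R+\epsilon_kI)^{-1}$.
> 2. Let $\psi$ clip each coordinate to $[-2t,2t]$. Compute $\widetilde W_j=\Omega_{jj}^{-1/2}\big(\Omega\,\psi(W)\big)_j$.
> 3. Put $K_{ij}=\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$. Call $i$ and $j$ neighbors, written $i\sim j$, if $|K_{ij}|\ge t^{-6}$.
> 4. Let $\mathcal R_k=\{j:\ |\widetilde W_j|\ge t\text{ and }|\widetilde W_j|\ge|\widetilde W_i|\text{ for all }i\sim j\}$.
> 5. If $|\mathcal R_k|\ge qk^3e^{-k}$, stop and reject $\mathcal R_k$.
>
> If the algorithm never stops, reject nothing.

As in Benjamini and Hochberg (1995), step 5 compares the number of rejections with the number expected from noise. The algorithm uses neither $\pi$ nor $\delta$.

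### 3.2 Theoretical Guarantees

Let $\bar\epsilon=2(\log L)^2/L$.

**Theorem 1.** *Assume (A1), (A2) and $\liminf\Pi(\bar\epsilon)>0$. Let $k_0\to\infty$ with $k_0\le L$. For any family of linear forms, Algorithm 1 satisfies*
$$\mathrm{FDP}=o_p(1),\qquad \mathrm{POWER}\ge\Pi(\bar\epsilon)-o_p(1).$$

In particular, its FDR is eventually below any fixed level.

For the converse, fix $M$ and $\delta$. Let $\mathcal N$ consist of the pairs $(M',z')$ with
$$\operatorname{rank}(M')=r,\qquad \|M'-M\|_{\max}\le\frac{\lambda_r}{\chi L^3\sqrt{d_1d_2}},\qquad\|z'\|\le\zeta\sqrt q. \tag{3}$$
Under $(M',z')$, the data come from $M'$ and $\theta_j=\langle M',T_j\rangle-\tau s_j(B_j\delta_j+z'_j)$, with $s_j$ still computed at $M$. A procedure is any function of the observations and $\theta$. It may be randomized, and it may know $M$, $\delta$, $\pi$ and $\sigma$.

When $R$ is invertible, put $\Gamma=\sqrt{d_1}+\|R^{-1/2}\mathcal T\|$, where $\mathcal T$ has rows $\operatorname{vec}(T_j)^\top/s_j$.

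**Theorem 2.** *Assume (A2) and Gaussian noise. Suppose that either*

*(a) $\zeta\ge hL^2$, and set $\underline\epsilon=\zeta^2/8$; or*

*(b) $\zeta=0$, $R$ is invertible and $hL^2\Gamma\to0$, and set $\underline\epsilon=0$.*

*Then every procedure satisfies*
$$\inf_{\mathcal N}\ \mathbb E(\mathrm{POWER}-\mathrm{FDP})\le\Pi(\underline\epsilon)+o(1).$$

Thus a procedure with FDR at most $\alpha$ on $\mathcal N$ has worst-case expected power at most $\Pi(\underline\epsilon)+\alpha+o(1)$.

Case (a) applies to every family, and lets the nulls err by slightly more than the bias of the statistics. Case (b) treats exact nulls at a higher signal-to-noise ratio. For entries with bounded $\chi$ and $\|R^{-1}\|$, the extra factor $\Gamma$ is of order $\sqrt{d_1}$.

**Corollary 1.** *Suppose that the conditions of Theorems 1 and 2 hold. Suppose also that (A1) holds uniformly on $\mathcal N$, for a pilot using $o(n/\sqrt L)$ observations. In each case below, Algorithm 1 attains $\Pi^*=\sup_{\rm procedures}\inf_{\mathcal N}\mathbb E(\mathrm{POWER}-\mathrm{FDP})$ up to $o(1)$.*

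*(i) If $\lambda_{\min}(R)\gg(\log L)^2/\sqrt L$, then $\Pi^*$ is given by (1).*

*(ii) Let $R$ be arbitrary. Suppose that for each $\epsilon>0$ the empirical distribution of the $\gamma_j(\epsilon)$ converges to $F_\epsilon$, and let $F$ be the weak limit of $F_\epsilon$ as $\epsilon\downarrow0$. Let $|\delta_j|=\sqrt\beta\,t_*$, where $\beta>0$ is a continuity point of $F$. If $\zeta=\pi\to0$ slowly enough, then $\Pi^*\to F(\beta)$.*

The proofs also apply when $W\sim N(B\odot\delta,R)$ with any known correlation matrix $R$. Theorem 1 then holds with $h=\varrho=0$. Steps 2 and 3 of the proof of Theorem 2 give the converse $\Pi(0)$ directly, by revealing only the other labels.

### 3.3 An Example: One User, Many Items

Let $T_j=xe_j^\top$ for $j$ in a set $J$ of $q$ items, where $\|x\|=1$. This includes the entries of one row and the comparison of two rows, which MDXY use to illustrate whitening. Put $u=\|U^\top x\|^2>0$. The Gram matrix of the $\mathcal P_M(T_j)$ is
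$$\Sigma=uI+(1-u)V_JV_J^\top .$$
The matrix $I-u\Sigma^{-1}$ is positive semidefinite with trace at most $r$. If $q\gg r\sqrt L$, then for all but $o(q)$ items,
$$s_j^2\gamma_j(0)=1/(\Sigma^{-1})_{jj}=u\,(1+o(1/t_*)).$$
Whenever Corollary 1(i) applies, the detection boundary in the original units is therefore
$$\sigma\,\|U^\top x\|\sqrt{2d_1d_2\log(1/\pi)/n}.$$
The uncertainty about the user's own latent vector has disappeared.

For a single row with equal leverage scores, $\gamma_j(0)\approx d_2/(d_1+d_2)\le\lambda_{\min}(R)$. With bounded $d_1/d_2$, dependence is worth a factor $1+d_1/d_2$ in sample size, and no procedure gains more.

## 4 More Hypotheses than Degrees of Freedom

Let $D$ be a deterministic upper bound on $\operatorname{rank}(\widehat R)$. One can always take $D=r(d_1+d_2)$. For a product family $\{x_iy_j^\top:\ i\le m_1,\ j\le m_2\}$, one can take $D=r(m_1+m_2)$, because
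$$\mathcal P_M(xy^\top)=UU^\top xy^\top+(I-UU^\top)xy^\top VV^\top .$$
The noise in $W$ lies in the column space of $\widehat R$. If $D\ll q$, it can be estimated and subtracted.

> **Algorithm 2 (Noise removal).** Let $\widehat Z$ minimize $\|W-y\|_{\ell_1}+4\sqrt D\,\|y\|$ over $y\in\operatorname{col}(\widehat R)$. Given a threshold $\lambda$, reject $H_{0j}$ if $|W_j-\widehat Z_j|>\lambda$.

Here we do not assume (A2), and $\pi$ may be constant.

**Theorem 3.** *Assume (A1), $\varrho+h\to0$, $D\to\infty$, $q\pi\to\infty$ and $\limsup\pi<1/2$. Choose*
$$\lambda\gg\big(h+\zeta+\sqrt{D/q}\,\big)/\pi .$$
*Let $f$ be the fraction of indices with $|\delta_j|\ge3\lambda$, and suppose $\liminf f>0$. Then Algorithm 2 satisfies $\mathrm{FDP}=o_p(1)$ and $\mathrm{POWER}\ge f-o_p(1)$.*

The three examples in Section 3.2 of MDXY are submatrices, entrywise comparisons and user groups. All are product families with $D/q=O(r/d_2)$. For these examples MDXY ask that $\pi\gg h_n\vee d_2^{-1/2}$. With exact nulls and bounded rank, the same condition on $h$ lets us take $\lambda\to0$.

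For instance, let $d_1\asymp d_2\asymp\lambda_r\asymp d$ and $n\le d^2$, with $\sigma,\mu,r,\chi,\pi$ and the condition number of constant order. An entry can be estimated only to accuracy $\sqrt{d/n}$. Yet Theorem 3 identifies non-null entries whose deviation is $d/n$, up to logarithms.

The restriction on $\pi$ cannot be relaxed.

**Proposition 1.** *Test all entries, with $\pi=1/2$, $\zeta=0$ and Gaussian noise. Let $M^0$ have equal entries and $\|M^0\|\gg\tau\sqrt{d_1}$, and fix any $c>0$. No procedure has $\mathrm{FDP}\to0$ and $\mathrm{POWER}\to1$ in probability, uniformly over rank-one $M$ with $\|M-M^0\|_{\max}\le c\tau/\sqrt{d_2}$ and effects with $\min_j|\delta_j|\ge c$.*

## 5 Concluding Remarks

Optimal power depends on conditional variances, which can be zero even when almost all pairwise correlations are negligible.

Our results have several limits. The gain comes from point nulls that hold exactly or nearly so, and the arguments do not cover one-sided nulls. Error control is asymptotic and requires a positive fraction of the signals to be detectable. For nearly singular $R$, the bounds $\Pi(\bar\epsilon)$ and $\Pi(\underline\epsilon)$ can differ. We do not determine the optimal power there beyond Corollary 1(ii) and Theorem 3. Finally, the constants in Algorithm 1 were chosen for the proofs, and we have not studied its finite-sample performance.

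# Supplement

## A Technical Lemmas

**Lemma 1.** *Let $M'$ have rank $r$, and suppose $\omega=\sqrt{d_1d_2}\,\|M'-M\|_{\max}/\lambda_r\le1/10$. Then $M'$ is $2\mu$-incoherent, and*
$$\|\mathcal P_{M'}(T_j)-\mathcal P_M(T_j)\|_{\rm F}\le8\chi\omega s_j,\qquad\|M-\mathcal P_{M'}(M)\|_{\max}\le\frac{9\mu r\omega^2\lambda_r}{\sqrt{d_1d_2}}.$$

*Proof.* Write $M'=U'\Lambda'V'^\top=M+E$, $P_U=UU^\top$ and $m=\sqrt{\mu r/d_1}$. Then $\|E\|\le\omega\lambda_r$, and the rows of $E$ have norm at most $\omega\lambda_rm$. Hence the rows of
$$(I-P_U)U'=(I-P_U)EV'\Lambda'^{-1}$$
have norm at most $2\omega m/(1-\omega)\le3\omega m$. This proves the incoherence of $U'$. It follows that the rows of $(I-P_{U'})E$ have norm at most $3\omega\lambda_rm$.

Next, $(I-P_{U'})U=-(I-P_{U'})EV\Lambda^{-1}$ has spectral norm at most $\omega$. So the rows of
$$P_{U'}-P_U=(I-P_U)P_{U'}-P_U(I-P_{U'})$$
have norm at most $4\omega m$. The same bounds hold on the right, with $d_2$ in place of $d_1$. Thus $\|(\mathcal P_{M'}-\mathcal P_M)(e_ie_l^\top)\|_{\rm F}\le8\omega\sqrt{\mu r/d_2}$. Summing over the entries of $T_j$ gives the first inequality. The second follows from
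$$M-\mathcal P_{M'}(M)=(I-P_{U'})\,E\,V\Lambda^{-1}U^\top E\,(I-P_{V'}).\qquad\square$$

**Lemma 2.** *Suppose $\varrho+h\to0$, and condition on a pilot satisfying the bounds in (A1). Then*
$$W=Z+B\odot\widehat\delta+\Delta,$$
*where $\widehat\delta$ and $\Delta$ are nonrandom and*
$$\widehat\delta_j=(1+O(\varrho+h))\delta_j,\qquad\|\Delta\|\le C\sqrt q\,(h+\zeta),\qquad\|\widehat a_j-a_j\|_{\rm F}\le Ch .$$
*The vector $Z$ lies in $\operatorname{col}(\widehat R)$ and is independent of $B$. If $u^\top\widehat Ru\le1$, then $u^\top Z$ is a sum of independent centered variables with total variance $(1+O(\varrho))\,u^\top\widehat Ru$. For $p\ge3$, their $p$-th absolute moments sum to at most $p!\,(C\varrho)^{p-2}$.*

*Proof.* Let
$$E_n=\frac{d_1d_2}n\sum_\ell\big(Y_\ell-\langle\widehat M^{\sf init},X_\ell\rangle\big)X_\ell-(M-\widehat M^{\sf init}).$$
This matrix is centered, and $\widehat M-M=\widehat{\mathcal P}(E_n)-(M-\widehat{\mathcal P}(M))$. Put $Z_j=\langle\widehat a_j,E_n\rangle/\widehat\tau$ and $\widehat\delta_j=\delta_j\tau s_j/(\widehat\tau\widehat s_j)$.

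Lemma 1 applies to the pilot, with $\chi\omega\le h$. It gives $\widehat s_j/s_j=1+O(h)$, the bound on $\widehat a_j$, and $|\langle M-\widehat{\mathcal P}(M),T_j\rangle|\le9h\tau s_j$. The claims about $\widehat\delta$ and $\Delta$ follow.

The matrix $S=\sum_ju_j\widehat a_j$ is tangent at the pilot and has $\|S\|_{\rm F}^2=u^\top\widehat Ru\le1$. By incoherence, $\|S\|_{\max}\le2\sqrt{\mu r/d_2}$. So $y_\ell=\sqrt{d_1d_2/n}\,\langle S,X_\ell\rangle$ satisfies $|y_\ell|\le2\varrho$ and $\sum_\ell\mathbb Ey_\ell^2=\|S\|_{\rm F}^2$. The summands of $u^\top Z$ are the centered versions of
$$\widehat\sigma^{-1}\big(\xi_\ell+\langle M-\widehat M^{\sf init},X_\ell\rangle\big)y_\ell .$$
Both moment statements now follow from (A1) and the sub-Gaussian assumption. $\square$

We will also use the elementary fact that
$$\sup_{\nu\ge0}\big|\Phi((1+\eta)\nu-t_*)-\Phi(\nu-t_*)\big|\to0\quad\text{if }\eta t_*\to0. \tag{4}$$

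**Lemma 3.** *Replace $a_j$ and $\delta_j$ by $a'_j$ and $\delta'_j$. Suppose that $\|a'_j-a_j\|_{\rm F}=O(L^{-3})$ and $\delta'_j=(1+o(1/t_*))\delta_j$, uniformly in $j$. Then $\Pi(\bar\epsilon)$ changes by $o(1)$.*

*Proof.* Let $\Omega=(AA^\top+\bar\epsilon I)^{-1}$, and define $\Omega'$ likewise. Then
$$\Omega'-\Omega=\Omega'(A-A')A^\top\Omega+\Omega'A'(A-A')^\top\Omega .$$
Both $\|A^\top\Omega\|$ and $\|\Omega'A'\|$ are at most $1/(2\sqrt{\bar\epsilon})$. Hence
$$\|\Omega'-\Omega\|_{\rm F}\le\bar\epsilon^{-3/2}\|A-A'\|_{\rm F}=O(L^{-3/2}\sqrt q).$$
All but $O(q/L)$ diagonal entries therefore change by at most $1/L$. Since $\Omega_{jj}\ge1/2$, the claim follows from (4). $\square$

## B Proofs of Main Results

### B.1 Proof of Theorem 1

Condition on the pilot as in Lemma 2. For $u^\top\widehat Ru\le1$ and $|x|\le4t_*$, expanding the exponential gives
$$\log\mathbb Ee^{xu^\top Z}\le x^2/2+C\varrho(x^2+|x|^3).$$
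By (A2), eventually
$$\mathbb Ee^{xu^\top Z}\le2e^{x^2/2},\qquad\mathbb P(|u^\top Z|\ge|x|)\le4e^{-x^2/2}. \tag{5}$$
In Steps 1–3 we fix a stage $k\in[k_0,2L]$, which may be assumed large.

**Step 1: The geometry supplied by the ridge.** We have
$$1/2\le(1+\epsilon_k)^{-1}\le\Omega_{jj}\le\|\Omega\|\le1/\epsilon_k\le t^2.$$
Hence $\|K\|\le2t^2$ and $\sum_jK_{ij}^2\le\|K\|K_{ii}\le2t^2$. Each index has at most $2t^{14}$ neighbors, including itself.

A principal block of the inverse of a positive definite matrix dominates the inverse of the corresponding block. So every $2\times2$ principal block of $\Omega$ dominates $I/3$, and every such block of $K$ dominates $\epsilon_kI/3$. That is,
$$1-|K_{ij}|\ge\epsilon_k/3\qquad(i\ne j). \tag{6}$$

Put $N_j=\Omega_{jj}^{-1/2}(\Omega Z)_j$. Since $\Omega\widehat R\Omega\preceq\Omega$, any combination $c^\top N$ equals $u^\top Z$ for some $u$ with $u^\top\widehat Ru\le c^\top Kc$. For $i\ne j$, define
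$$\mathcal E_{ij}=\big\{|N_i-K_{ij}N_j|\ge t(1-|K_{ij}|)/2\big\}.$$
Here $c^\top Kc=1-K_{ij}^2\le2(1-|K_{ij}|)$. So (5) and (6) give
$$\mathbb P(\mathcal E_{ij})\le4e^{-t^2\epsilon_k/48}=4e^{-(\log k)^2/24}. \tag{7}$$

**Step 2: Only neighbors matter.** Write $\psi(W_j)=Z_j+B_jb_j+\eta_j$, where
$$b_j=\psi(Z_j+\Delta_j+\widehat\delta_j)-\psi(Z_j+\Delta_j),\qquad\eta_j=\psi(Z_j+\Delta_j)-Z_j .$$
Put $m_j=\Omega_{jj}^{1/2}b_j$. Then $|m_j|\le4t^2$, and $m$ is independent of $B$. Let $K^{\rm far}$ be $K$ with the entries at neighboring pairs set to zero. Then
$$\widetilde W_i-N_i-\sum_{j\sim i}K_{ij}B_jm_j=\Big[\Omega_{ii}^{-1/2}(\Omega\eta)_i+\pi(K^{\rm far}m)_i\Big]+\sum_jK^{\rm far}_{ij}(B_j-\pi)m_j. \tag{8}$$
Call $i$ *accurate* if (8) is at most $t^{-2}$ in absolute value.

We have $|\eta_j|\le|\Delta_j|+(|Z_j|-2t)_+$. Since $y_+^2\le e^{2ty}$, (5) gives $\mathbb E(|Z_j|-2t)_+^2\le4e^{-2t^2}$. Also $\|K^{\rm far}\|\le2t^2+2t^{14}$. The expected sum over $i$ of the squared bracket in (8) is therefore at most $t^Cq(\pi^{6/5}+e^{-2t^2})$.

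Given $Z$, the last sum in (8) has independent centered terms. They are bounded by $4t^{-4}\le t^{-2}/4$ and have total variance $v\le32\pi t^6$. For terms bounded by $b$, Bennett's inequality bounds the two-sided tail at $x$ by $2(ev/(bx))^{x/b}$. With $x=t^{-2}/2$ and $b=t^{-2}/4$, this is at most $t^C\pi^2$.

Applying Markov's inequality to the bracket, we find that the expected number of inaccurate indices is at most $t^Cq(\pi^{6/5}+e^{-2t^2})$.

**Step 3: Peaks occur at the right places.** Call $i$ *regular* if the following three conditions hold.

- All neighbors of $i$ are accurate.
- At most one non-null lies within graph distance two of $i$.
- No event $\mathcal E_{i'j}$ occurs with $B_j=1$, $j\sim i$, $i'\sim j$ and $i'\ne j$.

Let $I_k$ be the number of irregular indices. The degree bound, Step 2, (7) and the independence of $B$ and $Z$ give
$$\mathbb EI_k\le t^Cq\big(\pi^{6/5}+e^{-2t^2}+\pi e^{-(\log k)^2/24}\big)\le Cq(e^{-k}+\pi/k). \tag{9}$$

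Suppose that $j$ is non-null, that $i\ne j$ is a neighbor of $j$, and that one of the two is regular. Then both are accurate, $j$ is the only non-null neighbor of either, and $\mathcal E_{ij}$ fails. The signal cancels in $\widetilde W_i-K_{ij}\widetilde W_j$, so by (6),
$$|\widetilde W_i-K_{ij}\widetilde W_j|<t(1-|K_{ij}|)/2+2t^{-2}\le t(1-|K_{ij}|).$$
This is incompatible with $|\widetilde W_i|\ge\max(t,|\widetilde W_j|)$. We draw two conclusions.

- A regular null $i$ is rejected only if it has no non-null neighbor. In that case $|N_i|\ge t-t^{-2}$.
- A regular non-null $j$ is rejected whenever $|N_j+m_j|\ge t+t^{-2}$.

Let $F_k$ be the number of nulls in $\mathcal R_k$. By (5) and (9),
$$\mathbb E(F_k+I_k)\le Cq(e^{-k}+\pi/k). \tag{10}$$

**Step 4: Counting the signals above threshold.** Let $\mathcal K$ be the set of integers in $(L+\log L,\ L+4\log L+1]$. On $\mathcal K$ we have $t=t_*+o(1)$. Let $\mathcal G_j$ be the event that $|N_j+m_j|\ge t+t^{-2}$ at every stage in $\mathcal K$. It depends only on $Z$. We claim that
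$$\frac1q\sum_j\mathbb I(\mathcal G_j)\ge\Pi(\bar\epsilon)-o_p(1). \tag{11}$$

Let $\Omega^*,K^*,N^*$ correspond to the ridge $\epsilon_L=\bar\epsilon/2$. For $k\in\mathcal K$, we have $\Omega=\Omega^*(I+\Xi)$ with $\Xi=(\epsilon_L-\epsilon_k)\Omega$. This matrix is positive semidefinite, commutes with $\widehat R$, and has norm $O(\log L/L)$. Hence $\Omega_{jj}\ge\Omega^*_{jj}$ and $\mathbb E|N_j-N_j^*|=O(\log L/L)$. Summing over $\mathcal K$ gives $\mathbb E\max_{\mathcal K}|N_j-N_j^*|\to0$, uniformly in $j$.

Put $\widehat\nu_j(\epsilon)=|\widehat\delta_j|\,[(\widehat R+\epsilon I)^{-1}]_{jj}^{1/2}$. For all but $o_p(q)$ indices, $|Z_j+\Delta_j|\le t_*/4$. For these indices, $m_j$ has the sign of $\widehat\delta_j$, and $|m_j|\ge\min\{\widehat\nu_j(\epsilon_L),3t_*/2\}$. So there is a deterministic $\iota\to0$ such that, apart from $o_p(q)$ indices, $\mathcal G_j$ holds whenever
$$\operatorname{sign}(\widehat\delta_j)N_j^*\ge t_*+\iota-\min\{\widehat\nu_j(\epsilon_L),3t_*/2\}. \tag{12}$$

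The variance of $N_j^*$ is $(1+o(1))v_j$, where $v_j=1-\epsilon_L(\Omega^{*2})_{jj}/\Omega^*_{jj}$. We distinguish two cases.

*Indices with $v_j\ge1-t_*^{-1/2}$.* By Lyapunov's theorem, (12) has probability at least $\Phi(\widehat\nu_j(\bar\epsilon)-t_*)-o(1)$, uniformly. Since $\operatorname{Cov}(N^*)\preceq2K^*$, the squared covariances sum to $O(qL)=o(q^2)$. By the bivariate central limit theorem, the events (12) are asymptotically independent for all but $o(q^2)$ pairs. Their count is thus within $o_p(q)$ of its mean.

*Indices with $v_j<1-t_*^{-1/2}$.* From $\Omega^*-(\widehat R+\bar\epsilon I)^{-1}\succeq\epsilon_L\Omega^{*2}/2$, we get
$$\widehat\nu_j(\bar\epsilon)^2\le\widehat\nu_j(\epsilon_L)^2\big(1-t_*^{-1/2}/2\big).$$
If $\widehat\nu_j(\bar\epsilon)\le t_*-t_*^{1/4}$, then $\Phi(\widehat\nu_j(\bar\epsilon)-t_*)\to0$. Otherwise $\widehat\nu_j(\epsilon_L)-t_*\to\infty$, and (12) has probability tending to one.

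Together, the two cases and Lemma 3 prove (11).

**Step 5: The stopping rule.** By (10), $\mathbb E|\mathcal R_k|\le Cq(e^{-k}+\pi)$. The probability of stopping before $\mathcal K$ is therefore at most
$$C\sum_{k_0\le k\le L+\log L}k^{-3}(1+e^{k-L})\to0 .$$
By (10) again, $\sum_{k\in\mathcal K}(F_k+I_k)=o_p(q\pi)$. Recall that $B$ is independent of the $\mathcal G_j$ and that $q\pi\to\infty$. By Step 3 and (11), all stages in $\mathcal K$ simultaneously make at least $q\pi(\Pi(\bar\epsilon)-o_p(1))$ true rejections.

At the last stage in $\mathcal K$, we have $qk^3e^{-k}=O(q\pi/L)$. Hence the algorithm stops in $\mathcal K$ with probability tending to one. Since $\sum_jB_j=q\pi(1+o_p(1))$, both assertions follow. $\square$

### B.2 Proof of Theorem 2

Write $\epsilon=\underline\epsilon$. We construct a prior that gives $\mathcal N$ probability $1-o(1)$, and bound the average of $\mathrm{POWER}-\mathrm{FDP}$.

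**Step 1: Local coordinates.** A tangent matrix at $M$ can be written as $x=GV^\top+UH^\top$, with $G=xV$ and $H=(I-VV^\top)x^\top U$. Define
$$\mathcal F(x)=(U\Lambda+\tau G)(V+\tau H\Lambda^{-1})^\top=M+\tau x+\tau^2G\Lambda^{-1}H^\top,$$
and put $Q_j(x)=\tau\langle G\Lambda^{-1}H^\top,T_j\rangle/s_j$.

Let $\mathcal X$ be the set of $x$ for which all rows of $G$ and $H$ have norm at most $b=C_0\sqrt{Lr\log d_1}$. Put $\upsilon=\tau\sqrt{d_1}/\lambda_r$. The lower bound on $\varrho$ gives $h\ge\chi(\mu r)^{3/2}\upsilon\log d_1$. Hence
$$\chi\upsilon b\sqrt{\mu r}\le C\sqrt L\,h,\qquad\chi\upsilon b^2\le CLh. \tag{13}$$

We construct a map $x\mapsto M(x)$ with three properties on $\mathcal X$.

- **(P1)** $M(x)$ satisfies the first two conditions in (3).
- **(P2)** $\langle M(x)-M,T_j\rangle=\tau s_j\{(Ax)_j+w_j(x)\}$, with $|w_j|\le CLh$ in case (a) and $w=0$ in case (b).
- **(P3)** $x\mapsto M(x)-\tau x$ is $o(\tau/t_*)$-Lipschitz in Frobenius norm.

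In case (a), take $M(x)=\mathcal F(x)$. Then
$$\sqrt{d_1d_2}\,\|\mathcal F(x)-M\|_{\max}/\lambda_r\le2\upsilon b\sqrt{\mu r}+(\upsilon b)^2,\qquad|Q_j(x)|\le\chi\upsilon b^2 .$$
The quadratic part of $\mathcal F$ is $C\tau\upsilon b$-Lipschitz on the ball $\mathcal B=\{\|x\|_{\rm F}\le4b\sqrt{d_1}\}$, which contains $\mathcal X$. So (13) and (A2) give all three properties.

In case (b), the map $y\mapsto A^\top R^{-1}Q(y)$ vanishes at zero. It is $\kappa$-Lipschitz on $\mathcal B$, with
$$\kappa=C\Gamma\upsilon b\le C\sqrt L\,h\Gamma=o(1/t_*).$$
By the contraction theorem, for $x\in\mathcal X$ the equation $y=x-A^\top R^{-1}Q(y)$ has a unique solution in $\mathcal B$. It satisfies $Ay+Q(y)=Ax$ and $\|y-x\|_{\rm F}\le4\kappa b\sqrt{d_1}$. Moreover, $y-x$ is $2\kappa$-Lipschitz in $x$. Taking $M(x)=\mathcal F(y)$ gives (P2) and (P3). For (P1), note that
$$\|\mathcal F(y)-\mathcal F(x)\|_{\max}\le C\tau\big(\sqrt{\mu r/d_2}+\upsilon b\big)\|y-x\|_{\rm F}.$$
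After multiplication by $\chi\sqrt{d_1d_2}/\lambda_r$, this is $O(Lh^2\Gamma^2)=o(L^{-3})$, by (13) and $\Gamma\ge\sqrt{d_1}$.

Outside $\mathcal X$, set $M(x)=M$. Draw $x\sim N(0,LI)$ in the tangent space, $g\sim N(0,I_q)$ and $B$ independently. Generate the data from $M(x)$, and set
$$\theta_j=\langle M,T_j\rangle+\tau s_j\big\{(Ax)_j+\sqrt\epsilon\,g_j-B_j\delta_j\big\}.$$
For large $C_0$, all rows of $G$ and $H$ have norm at most $b/2$ with probability $1-o(1)$. On this event, $x-v\in\mathcal X$ for every tangent $v$ with $\|v\|_{\rm F}\le2t_*$. The deviation vector is $z'=w(x)-\sqrt\epsilon\,g$. It does not depend on $B$, and $\|z'\|\le\zeta\sqrt q$ with probability $1-o(1)$. So the prior concentrates on $\mathcal N$.

**Step 2: Testing one label.** Let $\Omega=(R+\epsilon I)^{-1}$ and $\nu_j=|\delta_j|\Omega_{jj}^{1/2}$. Fix $j$ with $\nu_j\le2t_*$, and put $v=\delta_jA^\top\Omega e_j$ and $v'=\sqrt\epsilon\,\delta_j\Omega e_j$. Then
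$$Av+\sqrt\epsilon\,v'=\delta_je_j,\qquad\|v\|_{\rm F}^2+\|v'\|^2=\nu_j^2 .$$
Reveal $x-B_jv$, $g-B_jv'$ and all labels except $B_j$. These determine $\theta$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the revealed variables and the data given $B_j=0$ and $B_j=1$.

Consider $\log(d\mathbb P_1/d\mathbb P_0)$ under $\mathbb P_1$. The variable $x-B_jv$ contributes $O_p(1)$, because $\|v\|_{\rm F}^2/L\le8$. Given $x$ and the design, the remaining contribution is $N(J^2/2,J^2)$, where
$$J^2=\|v'\|^2+\sigma^{-2}\sum_\ell\langle X_\ell,M(x)-M(x-v)\rangle^2 .$$
By (P3) and Markov's inequality, replacing $M(x)-M(x-v)$ by $\tau v$ changes $J$ by $o_p(1)$. The sum $\sigma^{-2}\sum_\ell\langle X_\ell,\tau v\rangle^2$ has mean $\|v\|_{\rm F}^2$. By incoherence, its variance is at most $2\varrho^2\|v\|_{\rm F}^4$. Hence $J=\nu_j+o_p(1)$, uniformly in $j$.

If $t'=t_*+o(1)$, then uniformly in $J>0$,
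$$\mathbb P\big(N(J^2/2,J^2)>t'^2/2\big)=\Phi\Big((J-t')\frac{J+t'}{2J}\Big)=\Phi(J-t_*)+o(1).$$
Indeed, the last factor inside $\Phi$ is at least $1/2$, and it tends to one when $|J-t'|\le\sqrt{t'}$.

Now split according to whether the likelihood ratio exceeds $e^{L-\log L}=1/(\pi L)$. For every event $\mathcal D$,
$$\mathbb P_1(\mathcal D)\le\frac{\mathbb P_0(\mathcal D)}{\pi L}+\Phi(\nu_j-t_*)+o(1). \tag{14}$$
For $\nu_j>2t_*$, (14) is trivial.

**Step 3: Summation.** Let $\mathcal R$ be the rejection set, and let $\mathcal A=\{|\mathcal R|\le q\pi\sqrt L\}$. Apply (14) to $\mathcal D_j=\{j\in\mathcal R\}\cap\mathcal A$. Since $\sum_j\mathbb P(\mathcal D_j\mid B_j=0)\le q\pi\sqrt L/(1-\pi)$,
$$\frac1{q\pi}\,\mathbb E\sum_jB_j\mathbb I(\mathcal D_j)\le\Pi(\epsilon)+o(1).$$
As $\sum_jB_j=q\pi(1+o_p(1))$, this gives $\mathbb E[\mathrm{POWER}\cdot\mathbb I(\mathcal A)]\le\Pi(\epsilon)+o(1)$. On $\mathcal A^c$, we have $\mathrm{FDP}\ge1-\sum_jB_j/(q\pi\sqrt L)$, so this event contributes at most $L^{-1/2}$ to $\mathbb E(\mathrm{POWER}-\mathrm{FDP})$. Adding the two bounds proves the theorem. $\square$

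### B.3 Proof of Corollary 1

By Lemma 1, every member of $\mathcal N$ satisfies (2) and (A2), with $\mu,\lambda_r,\chi,\zeta$ changed by bounded factors. By Lemma 3, its value of $\Pi(\bar\epsilon)$ is within $o(1)$ of the value at $M$. Theorem 1 holds along every sequence of such configurations, and hence uniformly. Counting the pilot observations in Theorem 2 changes the bound by $o(1)$, by (4). Thus
$$\Pi(\bar\epsilon)-o(1)\le\Pi^*\le\Pi(\underline\epsilon)+o(1).$$

In case (i), $\gamma_j(0)\le\gamma_j(\bar\epsilon)\le(1+\bar\epsilon/\lambda_{\min}(R))\,\gamma_j(0)$ and $t_*\bar\epsilon/\lambda_{\min}(R)\to0$. By (4), both bounds equal $\Pi(0)+o(1)$.

In case (ii), a diagonal argument gives a sequence $\epsilon^0\to0$ along which the empirical distribution converges to $F$. By monotonicity, the same holds for every vanishing sequence $\epsilon\ge\epsilon^0$. If $\pi^2/8\ge\epsilon^0$, both bounds tend to $F(\beta)$. $\square$

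### B.4 Proof of Theorem 3

Condition on the pilot, and let
$$S=\sup\Big\{\sum_j(B_j-\pi)|y_j|:\ y\in\operatorname{col}(\widehat R),\ \|y\|\le1\Big\}.$$
Let $\varepsilon$ be a vector of independent random signs, and let $P$ project on $\operatorname{col}(\widehat R)$. Symmetrization and the contraction principle give
$$\mathbb ES\le2\,\mathbb E\|P(\varepsilon\odot B)\|\le2\sqrt{\pi D}.$$
A convex 1-Lipschitz function of independent $[0,1]$-valued variables has variance at most one. For these three facts, see Boucheron, Lugosi and Massart (2013, Chapters 3 and 11). It follows that $S\le2\sqrt D$ with probability tending to one.

Put $y=\widehat Z-Z$. Replacing $Z$ by $\widehat Z$ increases the absolute residual by at least $|y_j|-2|\Delta_j|$ at a null, and decreases it by at most $|y_j|$ at a non-null. Optimality of $\widehat Z$ and the bound $\|\widehat Z\|\ge\|y\|-\|Z\|$ give
$$\sum_j(1-2B_j)|y_j|\le2\|\Delta\|_{\ell_1}+8\sqrt D\,\|Z\|-4\sqrt D\,\|y\| .$$
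The left side is at least $(1-2\pi)\|y\|_{\ell_1}-2S\|y\|$. On the event $S\le2\sqrt D$, Lemma 2 therefore yields
$$(1-2\pi)\|y\|_{\ell_1}\le2\|\Delta\|_{\ell_1}+8\sqrt D\,\|Z\|=O_p\Big(q\big(h+\zeta+\sqrt{D/q}\big)\Big).$$

Now $W-\widehat Z=B\odot\widehat\delta+\Delta-y$. By the choice of $\lambda$, only $o_p(q\pi)$ indices have $|\Delta_j-y_j|>\lambda$. Among the other indices, no null is rejected, and every non-null with $|\delta_j|\ge3\lambda$ is rejected. There are $q\pi(f+o_p(1))$ non-nulls of this size, which proves both claims. $\square$

### B.5 Proof of Proposition 1

Draw $\varepsilon$ uniformly from $\{\pm1\}^{d_1}$, and set
$$M_{ij}=M^0_{ij}+\frac{c\tau\varepsilon_i}{\sqrt{d_2}},\qquad\theta_{ij}=M^0_{ij}+\frac{c\tau\varepsilon_i(1-2B_{ij})}{\sqrt{d_2}}.$$
The matrix $M$ has rank one, and (2) holds with $z=0$. By Lemma 1, $s_{ij}^2\le4/d_2$, so every effect is at least $c$ in absolute value. Since $\pi=1/2$, the array $\theta$ is independent of $\varepsilon$ and of the data.

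Suppose that $\mathrm{FDP}\to0$ and $\mathrm{POWER}\to1$ uniformly. Then only $o_p(d_1d_2)$ labels are misclassified. Each correct label, together with $\theta_{ij}$, reveals $\varepsilon_i$. A majority vote within each row therefore recovers all but $o_p(d_1)$ of the signs.

However, flipping one sign changes the law of the data by Kullback–Leibler divergence $2c^2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test between these laws sum to at least $e^{-2c^2}/2$. So every estimator of $\varepsilon_i$ errs with probability at least $e^{-2c^2}/4$, which is a contradiction. $\square$
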